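# Can Every Efficient Learner Answer Queries Privately Forever?

Claude

*Autonomous unpublished manuscript*

## Abstract

A private everlasting predictor receives one labeled sample and then answers an unbounded stream of queries, while guaranteeing differential privacy for both the sample and the queries. Naor, Nissim, Stemmer and Yan (2023) constructed such predictors for all classes of finite VC dimension and left open whether they can run in polynomial time. We show that they can whenever non-private learning can.

We prove a stronger, black-box statement. Every classification algorithm over polynomially many labels can be turned, with polynomial overhead, into a private everlasting predictor whose error on every distribution exceeds that of the algorithm by at most $\alpha$. The guarantee holds even if an adaptive, computationally unbounded attacker chooses all but an inverse-polynomial fraction of the queries. The sample size grows nearly linearly in $\log(1/\delta)$, and the time per query does not grow with the length of the stream. The proof uses no cryptographic assumptions.

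## 1 Introduction

Many trained models are never released. Users send inputs to a service and receive predictions. Both the training data and the inputs may be sensitive, and enough predictions can reveal as much as the model itself. Differential privacy (Dwork et al., 2006) limits this leakage, but privately releasing a model can be computationally infeasible. Under cryptographic assumptions, some classes are learnable in polynomial time and have no polynomial-time private learner (Bun and Zhandry, 2016; Bun, Cohen and Desai, 2024).

Naor et al. (2023) proposed to exploit the fact that a service can keep changing its model. Their *private everlasting predictor* labels past queries and uses them as new training data. It works for every class of finite VC dimension. However, its relabeling step searches over the labelings that the class realizes, and they left polynomial running time open. Since an efficient predictor is in particular an efficient learner, the most one can ask is the following.

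*Question 1. Does every class that is learnable in polynomial time have a polynomial-time private everlasting predictor?*

A service that trains on its queries can also be poisoned by its users. Stemmer (2024) added robustness against such attacks to the model, which raises a second question.

*Question 2. Can such a predictor remain accurate when an attacker chooses most of the queries?*

We answer both questions affirmatively.

### 1.1 Model and Definitions

Inputs are $d$-bit strings and there are $k$ labels. A *learner* maps $m$ labeled examples and an input to a label. A *predictor* receives $n$ labeled examples. Then, in every round, it selects a hypothesis and applies it to one unlabeled query.

**Definition (Poisoned Stream, informal version of Definition 3).** In each round, with probability $\gamma$ the query is drawn from the data distribution. Otherwise an attacker chooses it. The predictor is not told which case occurred.

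**Definition (Privacy, informal version of Definition 4).** Changing one training example or one query changes the joint distribution of the answers to all other queries by at most $(\varepsilon,\delta)$.

### 1.2 Our Results

**Arbitrary Learners: A Black-Box Compiler.** Our main result does not refer to a concept class.

**Theorem (Compiler, informal version of Theorem 5).** *For every learner $L$ there is an $(\varepsilon,\delta)$-private predictor such that:*

*(i) On every distribution and every $\gamma$-poisoned stream, with probability $1-\beta$, all of its hypotheses have error at most that of $L$ plus $\alpha$.*

*(ii) Its sample size and its time per query, with oracle access to $L$, are polynomial in $m,d,k,1/\alpha,1/\gamma,1/\varepsilon,\log(1/\beta)$ and $\log(1/\delta)$.*

The learner may be improper or agnostic. It may also be a heuristic that works on only one distribution and fails as soon as one training label is wrong.

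**Concept Classes: Efficient Learning Equals Efficient Private Prediction.** Applying the compiler to a PAC learner answers both questions.

**Corollary (Equivalence, informal version of Corollary 11).** *A class is PAC learnable in polynomial time if and only if it has a polynomial-time private everlasting predictor. The predictor can always be made robust to poisoning.*

### 1.3 Discussion and Open Questions

The cryptographic lower bounds for private learning therefore have no analogue for everlasting prediction. Our construction does have costs. Its sample size grows as $m^4d^3$, whereas the inefficient predictor of Naor et al. needs a sample quadratic in the VC dimension. Its memory grows linearly with the number of queries for exponentially many rounds. Its running time is polynomial in $k$, which excludes long strings as answers.

*Open Question 1. For realizable learners, can the dependence on $k$ be made polylogarithmic?*

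*Open Question 2. Can the memory be made polylogarithmic in the number of queries?*

### 1.4 Related Work

**Private Prediction.** Dwork and Feldman (2018) and Bassily, Thakkar and Thakurta (2018) study private answers to a bounded number of queries; see also Dagan and Feldman (2020) and Yan (2026). We take from Naor et al. (2023) the model and the idea of reusing queries in phases of growing length. Their relabeling step builds on Beimel, Nissim and Stemmer (2015). It is efficient when the labelings realized on a sample can be enumerated efficiently, which includes the class of Bun and Zhandry. Stemmer (2024) introduces poisoning, shows how to obtain robustness to it, and gives improved predictors for rectangles and decision stumps.

**Simulation by Online Learning.** Multiplicative weights can simulate hidden labels, or a hidden dense subset, against a family of tests. This idea underlies dense model and regularity theorems (Reingold et al., 2008; Trevisan, Tulsiani and Vadhan, 2009), leakage simulation (Vadhan and Zheng, 2013; Jetchev and Pietrzak, 2014), and outcome indistinguishability (Dwork et al., 2021). Our test is the learner itself. The new difficulty is that evaluating this test on genuine labeled data consumes privacy. We resolve it with a chain of simulators in which only the first reads the labeled sample.

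**Private Dynamics.** Kearns et al. (2014) run no-regret learners on noisy costs to compute equilibria of large games privately.## 2 Technical Overview

### 2.1 Why Relabeling Fails

Suppose that we label a large batch of queries with the current model and retrain. Some new labels are wrong, and a PAC learner promises nothing on such a sample. Replacing them by the nearest labeling in the class would restore its promise, but finding that labeling is an agnostic learning problem. Poisoning adds inputs on which the current model has no guarantee at all.

We require less of the new labels: only that $L$ *performs well when trained on them*.

### 2.2 A Chain of Tables

*Proof sketch of the compiler theorem.* Let $T_0$ be the labeled sample, and store the queries in tables $T_1,T_2,\dots$ of doubling size. Each stored query holds a distribution over the labels and a discard action $\bot$. Table $T_j$ thereby defines a distribution $\mu_j$ of training data. Ideally, natural queries would take their true labels and poisoned ones would take $\bot$. Call the resulting population distribution $\mu^*$.

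Let $F(\mu)$ be the error of $L$ when it is both trained and tested on $\mu$. A hybrid argument writes $F(\mu_j)-F(\mu_{j-1})$ as $\langle\mu_j-\mu_{j-1},g_j\rangle$, where $g_j$ can be estimated from a few records of these two tables. Summation by parts then expresses the *true* excess error of training on the last table, up to scaling and sampling error, as

$$\sum_j\langle \mu_j-\mu^*,\,g_j-g_{j+1}\rangle .$$

This is a sum of regrets against $\mu^*$. If every stored query runs multiplicative weights with costs $g_j-g_{j+1}$, its time average is small. The predictor never needs to know the true labels or which queries were poisoned.

The costs of a table involve only that table and its neighbors. Hence a table of size $N$ is read $O(N)$ times, ignoring the other parameters. Each read meets a given record with probability $O(1/N)$, so the total privacy loss is $O(1/\sqrt N)$. ∎

## 3 Preliminaries and Definitions

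### 3.1 Notation

Let $\mathcal X=\{0,1\}^d$ and $\mathcal Y=[k]$, with $d\ge1$ and $k\ge2$. Let $\mathcal Z=(\mathcal X\times\mathcal Y)\cup\{\bot\}$, with the convention $(x,\bot)=\bot$. For a signed measure $\mu$ and a function $g$ on $\mathcal Z$, write $\langle\mu,g\rangle=\sum_z\mu(z)g(z)$.

We take $\alpha,\gamma,\varepsilon\in(0,1]$ and $\beta,\delta\in(0,1/2]$. We assume that $1/\alpha$ and $1/\gamma$ are integers. Decreasing $\gamma$ only strengthens the results, since an attacker can imitate natural queries. Time is measured on a random-access machine that can draw uniform integers.

### 3.2 Learners and Predictors

**Definition 1 (Learner).** A learner is a randomized algorithm $L$ that outputs a label on every input $(S,x)\in(\mathcal X\times\mathcal Y)^m\times\mathcal X$. Its running time includes both training and evaluation. Its error on a distribution $P$ over $\mathcal X\times\mathcal Y$ is

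$$\operatorname{err}_P(L)=\Pr_{S\sim P^m,\ (x,y)\sim P}[L(S,x)\ne y].$$

For a possibly randomized hypothesis $h$, let $\operatorname{err}_P(h)=\Pr_{(x,y)\sim P}[h(x)\ne y]$.

**Definition 2 (Everlasting Predictor).** A predictor receives a sample in $(\mathcal X\times\mathcal Y)^n$. In each round $r=1,2,\dots$ it selects a hypothesis $h_r$, receives a query $x_r$, and answers $h_r(x_r)$.

**Definition 3 (Poisoned Stream).** In a $\gamma$-poisoned stream for $P$, the sample is drawn from $P^n$. Each round is *natural* with probability $\gamma$, independently of the past. In a natural round, a fresh $(x_r,y_r)\sim P$ is drawn and the predictor receives only $x_r$. In any other round, an attacker chooses $x_r$. The attacker is computationally unbounded and sees $P$, the entire history, and the state of the predictor.

**Definition 4 (Privacy).** Consider the following game with a hidden bit $b$. An adversary chooses samples $S^0,S^1$ and then adaptively chooses a pair of queries $x_r^0,x_r^1$ in each round. The two sequences may differ in at most one position in total, either an example or a query. The predictor runs on $S^b,x_1^b,x_2^b,\dots$. The adversary sees the answer in every round with $x_r^0=x_r^1$. The predictor is $(\varepsilon,\delta)$-private if, for every adversary, every number of rounds, every set $E$ of views and both values of $b$,

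$$\Pr\nolimits_b[E]\le e^\varepsilon\Pr\nolimits_{1-b}[E]+\delta .$$

Definitions 2 and 4 follow Naor et al. (2023), and Definition 3 follows Stemmer (2024).

## 4 Construction: Stored Queries Choose Their Own Labels

**Theorem 5 (Compiler).** *For every learner $L$ and all parameters as in Section 3.1, there is an everlasting predictor with sample size*

$$n=\tilde O\!\left(\frac{k^2m^4d^3\log(1/\delta)}{\gamma^6\alpha^4\varepsilon^2}\right)$$

*that satisfies the following.*

*(i) **Accuracy.** For every $P$ and every $\gamma$-poisoned stream for $P$, with probability at least $1-\beta$, all rounds $r$ satisfy $\operatorname{err}_P(h_r)\le\operatorname{err}_P(L)+\alpha$.*

*(ii) **Privacy.** The predictor is $(\varepsilon,\delta)$-private.*

*(iii) **Efficiency.** Every round takes $\operatorname{poly}(n)$ time and calls to $L$, independently of $r$.*

*With deterministic hypotheses, the same holds with the error bound $2(\operatorname{err}_P(L)+\alpha)$.*

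Here $\tilde O$ hides factors polylogarithmic in $k,m,d,1/\alpha,1/\beta,1/\gamma,1/\varepsilon$ and $\log(1/\delta)$. This section gives the predictor and proves (iii). Sections 5 and 6 prove (i) and (ii).

### 4.1 Parameters

Set

$$M=\left\lceil\frac{2m+8\ln(4/\alpha)}{\gamma}\right\rceil,\qquad W=M+1,\qquad \eta=\frac{\gamma\alpha}{40Wd},$$

$$K=\left\lceil\frac{8}{\eta^2}\ln\frac{3d(k+1)}{\beta}\right\rceil,\qquad J=\left\lceil\frac{8}{\alpha^2}\ln\frac{3\cdot2^{d+3}n}{\beta}\right\rceil .$$

Let $n$ be the least integer satisfying

$$n\ge\eta^{-2}\Big(M\ln|\mathcal Z|+\ln\frac{6W(d+1)}{\beta}\Big),\tag{1}$$

$$n\ge\frac{8\ln(1/\delta)}{\varepsilon^2}\,M^2\Big(256\,dK(k+1)+\frac{96Jk^2}{\alpha^2}\Big).\tag{2}$$

Since $J$ depends only logarithmically on $n$, this integer obeys the bound of Theorem 5. Let $N_j=2^jn$.

### 4.2 Learning with Discarded Examples

For $S\in\mathcal Z^M$, let $\bar L(S,x)$ run $L$ on the first $m$ entries of $S$ other than $\bot$. If there are fewer than $m$, it pads them with a fixed example. Define $f:\mathcal Z\times\mathcal Z^M\to[0,1]$ by

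$$f(\bot,S)=0,\qquad f((x,y),S)=\Pr[\bar L(S,x)\ne y].$$

At most one call to $L$ produces a bit with mean $f(z,S)$. For a distribution $\mu$ on $\mathcal Z$, set

$$u_\mu(z)=\mathbb E_{S\sim\mu^M}f(z,S),\qquad F(\mu)=\langle\mu,u_\mu\rangle .$$

Thus $F(\mu)$ is the expectation of $f$ on $W$ independent draws from $\mu$. For two distributions $\mu,\mu'$, define

$$g_{\mu,\mu'}(z)=\sum_{s=0}^{M}\mathbb E\,f(z_0,\dots,z_{s-1},z,z_{s+1},\dots,z_M),\tag{3}$$

where the entries before position $s$ are drawn from $\mu$ and those after it from $\mu'$, all independently. Replacing $\mu'$ by $\mu$ one position at a time gives

$$F(\mu)-F(\mu')=\langle\mu-\mu',g_{\mu,\mu'}\rangle .\tag{4}$$

The *costs* of a chain of distributions $\mu_0,\dots,\mu_i$ are

$$c_j=g_j-g_{j+1}\quad(1\le j\le i),\qquad\text{where } g_j=g_{\mu_j,\mu_{j-1}}\ \ (1\le j\le i),\quad g_{i+1}=u_{\mu_i}.\tag{5}$$

The predictor accesses these costs only through the following procedure.

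**Lemma 6 (Probes).** *Given $j$ and $z$, one can sample $\xi\in\{-1,1\}$ with mean $c_j(z)/(2W)$ using at most two calls to $L$ and at most $2M$ draws from the distributions of the chain with index $j-1$, $j$ or $j+1$. Whatever the draws return, each value of $\xi$ has probability at least $1/4$.*

*Proof.* Choose $s$ uniformly in (3), draw the other $M$ entries, and sample a bit with mean $f$. This gives a bit $B$ with mean $g_j(z)/W$. If $j<i$, obtain a bit $B'$ with mean $g_{j+1}(z)/W$ in the same way. If $j=i$, then with probability $1/W$ draw $S\sim\mu_i^M$ and let $B'$ have mean $f(z,S)$, and otherwise set $B'=0$. Output $\xi=1$ with probability $1/2+(B-B')/4$. ∎

### 4.3 Training

Table $T_0$ holds the $N_0$ labeled examples. For $1\le j\le d$, table $T_j$ holds $N_j$ queries. A *record* $a$ is a position in a table, and $x_a$ is its input. Let $\mu_0$ return a uniform example of $T_0$ with probability $\gamma$, and $\bot$ otherwise.

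For $1\le i\le d$, the procedure $\mathsf{Train}(i)$ starts afresh, giving every record of $T_1,\dots,T_i$ weight $1$ on each *action* in $\mathcal Y\cup\{\bot\}$. For $t=1,\dots,K$ it does the following.

1. Let $p_a^t$ be the normalized weights of record $a$. For $1\le j\le i$, let $\mu_j^t$ be the distribution of $(x_a,y)$ for uniform $a\in T_j$ and $y\sim p_a^t$. Let $c_j^t$ be the costs of the chain $\mu_0,\mu_1^t,\dots,\mu_i^t$.
2. For every $j\in[i]$, record $a\in T_j$ and action $y$, use fresh randomness to sample a probe $\xi_a^t(y)$ with mean $c_j^t(x_a,y)/(2W)$. We call $a$ the *owner* of this probe.
3. After all these probes are sampled, multiply the weight of each $a$ on each $y$ by $1-\eta\,\xi_a^t(y)$.

*Model $i$* is the list $(\mu_i^1,\dots,\mu_i^K)$ produced by $\mathsf{Train}(i)$. Model $0$ consists of $K$ copies of $\mu_0$.

### 4.4 Answering Queries

A *voter* from model $i$ is a function $\mathcal X\to\mathcal Y$ sampled as follows. With probability $\alpha/4$, it is a constant function with a uniform label. Otherwise, choose $t\in[K]$ uniformly, draw $S\sim(\mu_i^t)^M$, fix random coins for $L$, and take $\bar L(S,\cdot)$.

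A *committee* is a list of $J$ functions from $\mathcal X$ to $\mathcal Y$. Its hypothesis returns the vote of a uniform member. In the deterministic variant, it returns the plurality vote.

The predictor runs epochs $e=1,\dots,d+2$, where epoch $e$ has $N_e$ rounds.

1. Before each query of epoch $e$, it draws a fresh committee of independent voters from model $\max\{e-2,0\}$. This committee defines $h_r$.
2. If $e\le d$, it stores the queries of the epoch as $T_e$.
3. If $2\le e\le d+1$, it runs $\mathsf{Train}(e-1)$, spread over the rounds of the epoch on a fixed schedule.
4. If $e=d+2$, it fills $J$ lookup tables indexed by $\mathcal X$, treating one input $x$ per round. Each entry at $x$ is the vote on $x$ of a fresh voter from model $d$.

After epoch $d+2$, the lookup tables serve as the committee in every round.

**Efficiency.** The procedure $\mathsf{Train}(i)$ samples $K(k+1)(N_1+\dots+N_i)\le K(k+1)N_{i+1}$ probes. Hence $K(k+1)$ probes per round complete it during epoch $i+1$, before model $i$ is needed. Each $p_a^t$ can be computed on demand from the at most $K(k+1)$ probes that $a$ owns. Steps 1 and 4 use $J$ voters per round each, and step 4 finishes because $N_{d+2}\ge2^d$. Memory addresses have $O(d+\log n)$ bits. This proves Theorem 5(iii).

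## 5 Accuracy: Excess Error Is a Sum of Regrets

Fix $P$ and an attacker. Let $\mu^*$ return a draw from $P$ with probability $\gamma$, and $\bot$ otherwise. The true error of training on $\mu$ is

$$\operatorname{risk}(\mu)=\Pr_{S\sim\mu^M,\ (x,y)\sim P}[\bar L(S,x)\ne y]=\frac{\langle\mu^*,u_\mu\rangle}{\gamma}.$$

Since $\gamma M\ge2m$, the Chernoff bound shows that $M$ draws from $\mu^*$ contain fewer than $m$ examples with probability at most $e^{-\gamma M/8}\le\alpha/4$. Otherwise, the first $m$ examples are distributed as $P^m$. Therefore

$$F(\mu^*)=\gamma\operatorname{risk}(\mu^*)\le\gamma\big(\operatorname{err}_P(L)+\alpha/4\big).\tag{6}$$

### 5.1 The Chain Identity

**Lemma 7 (Chain Identity).** *For every $i\ge0$ and every chain $\mu_0,\dots,\mu_i$, the functions in (5) satisfy*

$$\gamma\operatorname{risk}(\mu_i)=F(\mu_0)+\langle\mu^*-\mu_0,g_1\rangle+\sum_{j=1}^i\langle\mu_j-\mu^*,c_j\rangle .$$

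*Proof.* Summation by parts gives

$$\sum_{j=1}^i\langle\mu_j-\mu^*,g_j-g_{j+1}\rangle=\sum_{j=1}^i\langle\mu_j-\mu_{j-1},g_j\rangle+\langle\mu_0-\mu^*,g_1\rangle-\langle\mu_i-\mu^*,g_{i+1}\rangle .$$

By (4), the sum on the right equals $F(\mu_i)-F(\mu_0)$. Since $g_{i+1}=u_{\mu_i}$, the last inner product equals $F(\mu_i)-\gamma\operatorname{risk}(\mu_i)$. The two occurrences of $F(\mu_i)$ cancel, and the claim follows. ∎

### 5.2 Sampling Error and Regret

For a stored query $a$, let the *ideal action* $y_a^*$ be its hidden label if its round was natural, and $\bot$ otherwise. Whatever the attacker does, the elements $(x_a,y_a^*)\in\mathcal Z$ are independent draws from $\mu^*$, because every poisoned query is mapped to $\bot$. For $j\ge1$, let $\nu_j$ be their empirical distribution over $T_j$. Let $\nu_0=\mu_0$.

Let $\Phi$ be the set of functions $\mathcal Z\to[0,1]$ obtained by fixing all but one of the $W$ arguments of $f$.

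**Lemma 8 (Sampling Error).** *With probability at least $1-\beta/3$, all $0\le j\le d$ and $\phi\in\Phi$ satisfy $|\langle\nu_j-\mu^*,\phi\rangle|\le\eta$.*

*Proof.* For fixed $j\ge1$ and $\phi$, Hoeffding's inequality bounds the failure probability by $2e^{-2n\eta^2}$. The same bound holds for $j=0$, where the inner product is $\gamma$ times the deviation of the sample mean of $\phi$. We have $|\Phi|\le W|\mathcal Z|^M$, so the claim follows from (1) and a union bound. ∎

Every $g_j$ in (5) is a nonnegative combination of members of $\Phi$ with total weight at most $W$. On the event of Lemma 8 we thus have

$$|\langle\nu_\ell-\mu^*,g_j\rangle|\le W\eta\tag{7}$$

for all $\ell,j$ and *all* chains. This includes chains that depend on the data and on the attacker.

**Lemma 9 (Regret).** *With probability at least $1-\beta/3$, every run $\mathsf{Train}(i)$ satisfies*

$$\frac1K\sum_{t=1}^K\sum_{j=1}^i\langle\mu_j^t-\nu_j,c_j^t\rangle\le6Wd\eta .$$

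*Proof.* Fix $i$. Condition on $T_0,\dots,T_i$ and on the ideal actions, all of which are determined before the run starts. Define

$$X_t=\frac1i\sum_{j=1}^i\frac1{N_j}\sum_{a\in T_j}\Big(\sum_yp_a^t(y)\,\xi_a^t(y)-\xi_a^t(y_a^*)\Big)\in[-2,2].$$

The multiplicative weights bound (Fact A.2) holds for every record and every outcome of its probes. Averaging it over the records gives

$$\frac1K\sum_tX_t\le\eta+\frac{\ln(k+1)}{\eta K}\le2\eta .$$

By Lemma 6, the expectation of $X_t$ given the earlier steps is

$$\bar X_t=\frac1{2Wi}\sum_{j=1}^i\langle\mu_j^t-\nu_j,c_j^t\rangle .$$

By Fact A.1, $\frac1K\sum_t(\bar X_t-X_t)\le\eta$ except with probability $e^{-\eta^2K/8}\le\beta/(3d)$. Hence $\frac1K\sum_t\bar X_t\le3\eta$. Multiply by $2Wi\le2Wd$ and take a union bound over $i$. ∎

### 5.3 Proof of Accuracy

Assume the events of Lemmas 8 and 9, and fix $0\le i\le d$. By (4) and (7), at every step $t$ we have

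$$F(\mu_0)\le F(\mu^*)+W\eta,\qquad\langle\mu^*-\mu_0,g_1^t\rangle\le W\eta,\qquad\sum_{j=1}^i\langle\nu_j-\mu^*,c_j^t\rangle\le2Wd\eta .$$

Average Lemma 7 over $t$ and write $\mu_j^t-\mu^*=(\mu_j^t-\nu_j)+(\nu_j-\mu^*)$. Together with Lemma 9, these bounds give

$$\frac\gamma K\sum_t\operatorname{risk}(\mu_i^t)\le F(\mu^*)+10Wd\eta=F(\mu^*)+\frac{\gamma\alpha}4 .$$

By (6), the average risk of model $i$ is at most $\operatorname{err}_P(L)+\alpha/2$. A voter from this model therefore has expected error at most $\operatorname{err}_P(L)+3\alpha/4$. By linearity, so does each lookup table.

Given its model, a committee has $J$ independent members, each with error in $[0,1]$. Their average error exceeds its expectation by more than $\alpha/4$ with probability at most

$$e^{-J\alpha^2/8}\le\frac{\beta}{3\cdot2^{d+3}n}.$$

At most $2^{d+3}n$ committees are ever drawn, including the final one. Thus, with probability at least $1-\beta$ overall, all of them have average error at most $\operatorname{err}_P(L)+\alpha$. This proves Theorem 5(i).

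If the plurality vote is wrong on an example, then at least half of the members are wrong on it. This gives the bound for deterministic hypotheses. ∎

## 6 Privacy: Each Table Is Probed Only by Its Neighbors

Fix an adversary, which we may take to be deterministic, and a number of rounds. Call the position at which its two sequences differ *special*. We extend its view to include, in the order in which they are generated:

- every probe whose owner is not the special record;
- all $J$ votes on every non-special query, and the index of the vote returned;
- every entry of the lookup tables.

The original view is a function of the extended view, in both variants of the predictor.

Until the special position is chosen, the two games are identical. Condition on the extended view up to that moment. It suffices to prove the privacy inequality under each such conditioning. If the special position is a query that is not stored, the remaining views have the same distribution. Otherwise it is a record $a^*$ of a fixed table $T_j$.

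**Lemma 10 (One Step).** *Given any prefix of the extended view, the probabilities of each value of the next item in the two games are within a factor $e^{\lambda}$, where:*

*(i) $\lambda=8M/N_j$ for a probe whose owner lies in $T_{j-1}$, $T_j$ or $T_{j+1}$;*

*(ii) $\lambda=4kM/(\alpha N_j)$ for a fresh vote or lookup entry from model $j$;*

*(iii) $\lambda=0$ for every other item.*

*Proof.* The prefix determines the contents of all records stored so far, other than $a^*$. It also determines their weights, since the weights of a record depend only on the probes that it owns. The only remaining state that affects the next item is the content and the weights of $a^*$.

Fix any value of this state in each game, and generate the next item with the same fresh randomness in both. The outputs agree unless some draw selects $a^*$. A draw from the distribution of $T_j$ selects its record uniformly, regardless of the weights, so it selects $a^*$ with probability at most $1/N_j$. Draws from other tables never select it.

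The probabilities of any value therefore differ by at most $2M/N_j$ in case (i) and by at most $M/N_j$ in case (ii). They are equal in case (iii). These bounds survive averaging over the conditional distribution of the hidden state in each game. Finally, every value has probability at least $1/4$ in case (i), by Lemma 6, and at least $\alpha/(4k)$ in case (ii). The claim follows from $1+\lambda\le e^\lambda$. ∎

*Proof of Theorem 5(ii).* The schedule does not depend on the data, so the type of each item is fixed in advance.

There are $d$ training runs, and tables $T_{j-1},T_j,T_{j+1}$ have at most $4N_j$ records together. Hence there are at most $4dK(k+1)N_j$ items of type (i).

Model $0$ answers $6N_0$ queries. For $j\ge1$, model $j$ answers $4N_j$ queries, and model $d$ also treats the $2^d\le N_d$ lookup inputs. Hence there are at most $6JN_j$ items of type (ii).

The sum $V$ of the squares of all the parameters $\lambda$ thus satisfies

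$$V\le\frac{M^2}{N_j}\Big(256\,dK(k+1)+\frac{96Jk^2}{\alpha^2}\Big)\le\frac{\varepsilon^2}{8\ln(1/\delta)},$$

where the last step is (2). In particular, every $\lambda$ is at most $1$. Moreover,

$$\sqrt{2V\ln(1/\delta)}+2V\le\frac\varepsilon2+\frac{\varepsilon^2}{4\ln2}\le\varepsilon .$$

Fact A.3 now gives $(\varepsilon,\delta)$-privacy. This completes the proof of Theorem 5. ∎

**Remark.** Stemmer (2024) points out that a fixed $\delta$ is a weak guarantee on a very long stream, and asks that the values of $\delta$ for the individual positions have a small sum. Our predictor stores fewer than $2^{d+1}n$ records, and all other positions have zero privacy loss. Taking $\delta=\delta^*/(2^{d+1}n)$ makes the sum at most $\delta^*$. This replaces $\log(1/\delta)$ in Theorem 5 by $d+\log(1/\delta^*)$.

## 7 Concept Classes: Efficient Learning Equals Efficient Private Prediction

Let $\mathcal C=\{\mathcal C_d\}_d$ be a class of concepts with polynomial description length and polynomially many labels. An everlasting predictor *for $\mathcal C$* must satisfy the following whenever the labels are given by a concept in $\mathcal C_d$: with probability at least $1-\beta$, all of its hypotheses have error at most $\alpha$. It is *efficient* if its sample size, preprocessing time and time per round are polynomial in $d,1/\alpha,1/\gamma,1/\varepsilon,\log(1/\beta)$ and $\log(1/\delta)$.

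**Corollary 11 (Equivalence).** *The following are equivalent.*

*(i) $\mathcal C$ is PAC learnable in polynomial time, with any hypotheses that can be evaluated in polynomial time.*

*(ii) $\mathcal C$ has an efficient private everlasting predictor with deterministic hypotheses for $\gamma=1$.*

*(iii) $\mathcal C$ has such a predictor for $\gamma$-poisoned streams, for every $\gamma$.*

*Proof.* Assume (i). Let $L$ run the PAC learner with error and failure probability $\alpha/8$ and evaluate its hypothesis. If this exceeds the time bound or does not produce a label, $L$ outputs the label $1$. Then $L$ is defined on all inputs, and $\operatorname{err}_P(L)\le\alpha/4$ for every realizable $P$. The deterministic variant of Theorem 5, with $\alpha/4$ in place of $\alpha$, has error at most $\alpha$. This gives (iii), which contains (ii).

Assume (ii). The state of the predictor when it selects $h_1$ is computed in polynomial time. It describes an accurate hypothesis that can be evaluated in polynomial time, which gives (i). ∎

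Theorem 5 applies to each distribution separately. Hence, with randomized hypotheses, it also transfers every polynomial-time guarantee for agnostic learning, for learning under a fixed distribution, and for learning under a margin or noise condition.

## Appendix A: Standard Tools

**Fact A.1 (Hoeffding–Azuma).** Let $X_1,\dots,X_K$ be an adapted sequence, where $X_t$ lies in a fixed interval of length $\ell_t$ and has conditional expectation $\bar X_t$ given the past. For $s>0$, each of the events $\sum_t(X_t-\bar X_t)\ge s$ and $\sum_t(\bar X_t-X_t)\ge s$ has probability at most $\exp(-2s^2/\sum_t\ell_t^2)$.

**Fact A.2 (Multiplicative Weights; Arora, Hazan and Kale, 2012, Theorem 2.1).** Let $0<\eta\le1/2$ and $\xi^1,\dots,\xi^K\in[-1,1]^q$. Let $p^t(y)$ be proportional to $\prod_{s<t}(1-\eta\,\xi^s(y))$. Then every $y^*\in[q]$ satisfies

$$\sum_t\sum_yp^t(y)\,\xi^t(y)\le\sum_t\xi^t(y^*)+\eta K+\frac{\ln q}{\eta}.$$

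**Fact A.3 (Composition; Dwork, Rothblum and Vadhan, 2010).** Let $Q_0,Q_1$ be distributions on sequences of a fixed finite length. Suppose that, given any prefix, their probabilities for each value of item $s$ are within a factor $e^{\lambda_s}$, for fixed numbers $\lambda_s\le1$. Let $V=\sum_s\lambda_s^2$ and $\varepsilon'=\sqrt{2V\ln(1/\delta)}+2V$. Then $Q_0(E)\le e^{\varepsilon'}Q_1(E)+\delta$ for every event $E$.

We recall the argument, since the $\lambda_s$ are unequal here. Under $Q_0$, the log-likelihood ratio of item $s$ lies in $[-\lambda_s,\lambda_s]$ and has conditional mean at most $\lambda_s(e^{\lambda_s}-1)\le2\lambda_s^2$. By Fact A.1, the total log-likelihood ratio exceeds $\varepsilon'$ with probability at most $\delta$.
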